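# Near-optimal contact tracing under arbitrary decay of benefit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contact tracer who investigates one person at a time must decide whom to investigate next. Meister and Kleinberg solved this problem in a branching model, assuming that the benefit of treatment decays exponentially and at the same rate for everyone. We remove that assumption. For any fixed number of generations of contacts, we give a polynomial-time approximation scheme for their general model in which every type of person has an arbitrary non-increasing benefit curve. Two further results allow any number of generations. Interleaving index policies gives a constant-factor approximation when benefits decay polynomially. In the basic model, tracing in order of recency is always optimal exactly when the decay curve is convex.

## 1 Introduction

Contact tracing is valuable because it reaches infected people early, but the cost of a delay depends on the disease and on the patient. A prophylactic drug may work within a fixed window and be useless afterwards. Another treatment may lose its effect slowly, and more slowly for some patients than for others. A tracer with a backlog has to weigh these differences against the new contacts that each interview may reveal.

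Meister and Kleinberg [15] formalized the choice of whom to trace next. Their main theorem shows that a fixed priority ordering on types of contacts is optimal, provided all benefits decay by one common factor at each step. They assume this form of decay for tractability, and their reduction to branching bandits depends on it. It excludes treatment windows, and also populations with two different exponential rates.

In this work we allow each type its own non-increasing benefit curve. For any fixed number of generations and any fixed $\varepsilon>0$, we compute in polynomial time a policy that earns a $1-\varepsilon$ fraction of the optimal expected benefit. The number of types and index cases, the contact distributions and the curves are all part of the input, and the policy gets no extra time. The price of this generality is the factor $1-\varepsilon$ and the bound on generations. We also give two results that need no such bound.

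**Paper Organization.** Section 2 shows why priority orderings no longer suffice. Section 3 defines the model and Section 4 states the results. Sections 5 and 6 treat convex and polynomial decay. Section 7 solves an auxiliary problem, which Section 8 uses to prove the main theorem. Section 9 lists open questions.

### 1.1 Further Related Work

The closest work is [15], which builds on Weiss's index theorem for branching bandits [18]; see also [12]. Choo et al. [5] compute optimal index policies for disease testing on known forests. They also experiment with fixed budgets, but their guarantee is for exponential discounting. The role of exponential discounting in index theorems is classical [2]. Tracing while an infection continues to spread is studied in [16].

Constant-factor approximations are known for finite-horizon bandits whose arms do not branch [9, 10, 14]. For a known tree with random edge costs, Anagnostopoulos et al. [1] obtain a constant factor using a logarithmically larger budget; see also [6]. Approximation schemes are known for stochastic knapsack with a relaxed capacity and for related probing problems [3, 8, 13, 17]. In those problems all items are available at the start, whereas here queries generate the supply of items. We know of no earlier approximation scheme for branching bandits with arbitrary decay.

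Several ingredients are borrowed. Grouping unlikely outcomes into blocks comes from [3, 8, 13]. Separating scales by a shifting argument follows [11]. Charging a price per query is standard [9], and [1] replaces a budget by random termination. Section 6 combines doubling [4] with the representation of slow decay by mixtures of exponentials [7].

## 2 Example

Suppose treatment works only during the first three steps, and there are three index cases.

- Case $a$ is infected with probability $1/2$. If so, it has benefit $1$ and one infected contact $a'$ of benefit $1$.
- Case $x$ is infected, has benefit $0.1$, and has one infected contact $x'$ of benefit $0.8$.
- Case $y$ is infected, has benefit $0.3$, and has no contacts.

Query $a$ first. If it is infected, continue with $a',y$, and otherwise with $x,x'$. This earns $(2.3+0.9)/2=1.6$.

A priority ordering that begins with $a$ earns at most $1.5$ if it ranks $x$ above $y$, and at most $1.35$ otherwise. Any policy that begins with $x$ or $y$ earns at most $1.5$. So no priority ordering is optimal: the choice between $x$ and $y$ depends on what happens in an unrelated tree.

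## 3 Model

We use the general model of [15], described in terms of types, and change only the benefit.

**Queries.** There are finitely many types. A node of type $i$ is infected with probability $p(i)$. Querying a node $v$ reveals its status and its *family* $C_v$, a random multiset of children that is empty if $v$ is uninfected. The law of this outcome depends only on the type, and different nodes behave independently given their types. The *frontier* of available nodes starts as a multiset $S$ of index cases. On each step $t=1,2,\dots$ the tracer queries one frontier node, which is replaced by its family.

Index cases form generation $1$, their children generation $2$, and so on up to generation $G$. If the infection spread for $T$ days, then $G\le T+1$. By copying types, we assume that a type determines its generation.

**Defining the objective.** An infected node of type $i$ queried on step $t$ returns $b(i,t)\ge0$, where $b(i,\cdot)$ is non-increasing. Put $r_i(t)=p(i)b(i,t)$. A policy $\pi$ that queries $v_1,v_2,\dots$ has value
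$$\operatorname{val}(\pi)=\mathbb E\sum_t r_{v_t}(t),$$
and $\mathrm{OPT}$ is the largest value. Policies may use private randomness and may stop. Given a node's family, its status says nothing further about the future, so we need only record families.

**Input.** For algorithmic statements, each family distribution is an explicit list with rational probabilities, and multisets are written out element by element. If this description has size $n$, the forest has at most $Gn^G$ nodes, so later steps are irrelevant. The curves are given by tables or can be evaluated in polynomial time.

**Combining policies.** Making a query earlier never lowers its benefit. Several policies can also be run on the same forest, each seeing only the answers to its own queries. Repeated queries are answered from the record and take no step. This leaves the law of each policy's run unchanged.

Section 6 uses the following result.

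**Index theorem** ([15, Theorem 8.1], via [18]). *If $r_i(t)=w(i)e^{-\beta t}$ with $w\ge0$ and $\beta>0$, then some priority ordering of the types defines an optimal policy.*

## 4 Overview of results

### 4.1 General Model

The main theorem needs no assumption on decay beyond monotonicity.

**Theorem 8.1.** *Fix $G$ and $\varepsilon>0$. For any instance with at most $G$ generations and arbitrary non-increasing benefit curves, one can compute in polynomial time a policy $\pi$ and a number $x$ with*
$$(1-\varepsilon)\,\mathrm{OPT}\le x\le\operatorname{val}(\pi).$$
*The policy selects each query in polynomial time.*

### 4.2 Polynomial Decay Model

For slowly decaying curves, such as $r_i(t)=w(i)(1+t/\tau_i)^{-a}$, we obtain a guarantee that is independent of $G$.

**Theorem 6.1.** *Suppose $t^a r_i(t)$ is non-decreasing for every type $i$. Then an interleaving of $O(G\log n)$ index policies has value at least $\mathrm{OPT}/C_a$, where $C_a$ depends only on $a$.*

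### 4.3 Basic Model

Theorem 5.1 of [15] shows that the most recent exposure should be queried first when the infection probability is constant and decay is exponential. We identify all curves for which this holds.

**Theorem 5.1.** *Let an infected node of recency $h$ return $f(h+t)$ on step $t$, where $f$ is non-negative and non-increasing. The recency rule is optimal in every instance of the basic model if and only if $f$ is convex.*

### 4.4 Summary of techniques

Dynamic programming over frontiers takes time exponential in the number of types. We reduce that number to a constant, one generation at a time, starting from the leaves. This is done in a *signal model*, where the payoff depends on a bounded number of random events. Contacts that are cheap to obtain are handed to the tracer in advance. Nodes that rarely produce anything are pooled into larger units.

To reach the signal model, we first split the curves by time scale. Within a scale, we represent time by random ticks and benefit by random prizes. The difficulty is that much of $\mathrm{OPT}$ may come from very rare families. We solve these recursively and prove a second-moment bound for the rest.

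## 5 Basic Model

Here a node's type is its recency $h\in\{0,\dots,T\}$, and every node is infected with the same probability $p>0$. An infected node of recency $h$ has $Z_j$ children of recency $j$ for each $j<h$, where the $Z_j$ are independent with a common law. The *recency rule* always queries a frontier node of smallest $h$.

**Proof of Theorem 5.1.** Suppose $f(\tau)+f(\tau+2)<2f(\tau+1)$ for some $\tau\ge1$. Take $Z_j\equiv0$ and two index cases of recencies $\tau-1$ and $\tau$. The recency rule earns $p(f(\tau)+f(\tau+2))$, while the reverse order earns $2pf(\tau+1)$.

Now let $f$ be convex, so that $f''(\tau):=f(\tau)-2f(\tau+1)+f(\tau+2)\ge0$. Telescoping twice gives
$$f(h+t)=f(\infty)+\sum_{k\ge h}\sum_{\ell\ge t}f''(k+\ell).$$
We may restrict attention to policies that query the whole forest. It therefore suffices to show that, for all $k$ and $\ell$, the recency rule maximizes the expected number of nodes of recency at most $k$ among the first $\ell$ queries.

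Call these nodes *young* and the others *old*. If the forest has $A$ nodes, every policy makes $\min(\ell,A)$ queries in the first $\ell$ steps. So we must minimize the expected number $O$ of old nodes among them.

Let $M$ be the number of old nodes in the forest. Let $Y_0$ be the total size of the trees of the young index cases. For $1\le j\le M$, let $Y_j$ be the total size of the subtrees rooted at young children of the $j$th old node queried. This quantity has the same law for every old recency, and it is independent of everything exposed earlier, including earlier young subtrees. For $j>M$, let $Y_j$ be a fresh independent copy. Then the law of $S_m=Y_0+\dots+Y_m$ does not depend on the policy.

If $M>m$ and $m+S_m<\ell$, then $O>m$, because at most $m+S_m$ queries can precede the $(m+1)$st old query. Under the recency rule exactly that many precede it, so the converse also holds. Finally,
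$$\Pr[M>m,\ S_m<\ell-m]=\Pr[S_m<\ell-m]-\Pr[M\le m,\ S_m<\ell-m].$$
When $M\le m$, the variable $S_m$ is $A-M$ plus $m-M$ fresh copies. Hence neither term on the right depends on the policy, and the recency rule minimizes $\Pr[O>m]$ for every $m$. ∎

## 6 Polynomial Decay Model

### 6.1 Defining the policy

Let $J=\lceil\log_2(Gn^G)\rceil$. Put $w_j(i)=r_i(2^j)-r_i(2^{j+1})$ for $0\le j<J$, and $w_J(i)=r_i(2^J)$. Let $\pi_j$ be an optimal index policy for the curves $w_j(i)e^{-t/2^j}$, and let $V_j$ be its value under those curves.

Cut the run of $\pi_j$ into pieces of $2^j$ queries, and give its $m$th piece the key $2^jm^2$. Execute all pieces in order of increasing key.

### 6.2 Analyzing the policy

**Proof of Theorem 6.1.** For $t\le2^J$,
$$r_i(t)\le\sum_{j\ge\lfloor\log_2t\rfloor}w_j(i)\le e^2\sum_j w_j(i)e^{-t/2^j}.$$
Hence $\mathrm{OPT}\le e^2\sum_jV_j$.

The pieces with key at most $z$ have total length at most $\sum_{2^j\le z}2^j\sqrt{z/2^j}\le4z$. Suppose a node $v$ is the $t_j$th query of $\pi_j$ and is actually queried on step $t$. Then $t\le 2^{j+2}\lceil t_j/2^j\rceil^2$, so $t_j/2^j\ge\frac12\sqrt{t/2^j}-1$.

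The weights $w_j(v)$ with $2^j\ge t$ sum to at most $r_v(t)$. For $2^j<t$ we have $w_j(v)\le r_v(2^j)\le(t/2^j)^ar_v(t)$. Therefore
$$\sum_jw_j(v)e^{-t_j/2^j}\le r_v(t)\Big(1+\sum_{\ell\ge0}2^{a(\ell+1)}e^{1-2^{\ell/2-1}}\Big).$$
The series converges. Summing over $v$ and taking expectations proves the theorem. ∎

If $r_i(t)=w(i)g(t)$, every $w_j$ is a multiple of $w$. In that case the policy can be run without knowing $g$.

## 7 Signal Model

In the signal model, the *outcome* of a query consists of a family and possibly one signal from a finite alphabet $\Sigma$. Each type has an explicitly given law of outcomes, and type $i$ emits a signal with probability $s_i>0$. An outcome is *null* if it has no signal and no children. The initial frontier may be random.

The process ends at the $N$th signal or when the policy stops. The payoff is a given $[0,1]$-valued function of the string of signals. Since at most $N$ signals occur, every policy satisfies
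$$\mathbb E\sum_{v\text{ queried}}s_v\le N.\tag{1}$$

**Theorem 7.1.** *Fix $G,\Sigma,N$ and $\delta>0$. In the signal model one can compute in polynomial time a policy $\pi$ and a number $\gamma$ with $\mathrm{OPT}-\delta\le\gamma\le\operatorname{val}(\pi)$.*

A *$(d,\rho)$-core* is a set $X$ of at most $d$ types that contains all possible children of its members and has $s_x\ge\rho$ for all $x\in X$. A transformation of an instance has *error $\eta$* if both of the following hold.

- *Forward:* it lowers the optimum by at most $\eta$.
- *Backward:* every policy for the new instance can be efficiently simulated in the old one, losing at most $\eta$.

**Proof of Theorem 7.1.** Start with the empty core and apply Lemma 7.2 to generations $G,G-1,\dots,1$, each time with error $\delta/(2G)$. The final instance has a constant number of types and a forest of polynomial size. A state consists of the count of each type in the frontier and the signals so far. There are polynomially many states, so backward induction gives an optimal policy. Simulate it back through the transformations, and let $\gamma$ be the final instance's optimum minus $\delta/2$. ∎

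**Lemma 7.2.** *Suppose the types consist of a $(d,\rho)$-core $X$ and generations $1,\dots,g$, where all children of generation $g$ lie in $X$. For any fixed $\eta>0$, there is a polynomial-time transformation of error $\eta$ that removes generation $g$ and extends $X$ to a $(d',\rho')$-core. It replaces each generation-$g$ node independently by a random multiset of core types. The constants $d'$ and $\rho'>0$, and bounds on the sizes of these multisets and of the new types' families, depend only on $d,\rho,\eta,\Sigma,N$.*

**Proof.** Let $Y$ be the set of types in generation $g$. We make three changes, each of error $O(\delta)$ with an absolute constant, and take $\delta$ to be a small multiple of $\eta$. We couple each simulation with an ideal run of the simulated policy. As payoffs lie in $[0,1]$, the loss is at most the probability that the two runs ever differ.

**Step 1: Capping families.** Let $Q=\lceil N/(\rho\delta)\rceil$. By (1) and Markov's inequality, stopping a policy before its $(Q+1)$st query to $X$ loses at most $\delta$. In Steps 1 and 2 we impose this restriction on the simulated policy.

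Such a policy may be shown fictitious nodes of a type $x\in X$ once $Q$ real nodes of that type have been revealed. We serve each request for type $x$ with any unqueried real node of that type. One is always available, since either all the nodes shown were real or there are at least $Q$ real ones.

Now cap at $Q$ the number of children of each type in every family produced by $Y$. For the backward simulation, hide the excess children. For the forward simulation, sample fictitious excess children from their conditional law. The outcomes of $Y$ now range over a set of constant size.

**Step 2: Handing over abundant children.** For $y\in Y$ and $x\in X$, let $p_{yx}$ be the probability that the family of $y$ contains type $x$. Put $M=2+d(d+1)Q/\delta$. One of the $d+1$ intervals
$$(M^js_y,\ M^{j+1}s_y],\qquad 0\le j\le d,$$
contains none of the numbers $p_{yx}$. Fix such an interval, and call $x$ *abundant for $y$* if $p_{yx}$ lies above it.

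Split the outcome of $y$ into its *gift*, consisting of the children of abundant types, and its *remainder*, consisting of the signal and the other children. The remainder is non-null with probability $e_y\le(d+1)M^js_y$. Thus, with $W=(d+1)M^d$,
$$e_y\le Ws_y,\qquad e_y\le\frac{d+1}{M}\,p_{yx}\ \text{ for every $x$ abundant for $y$.}\tag{2}$$
In the new instance, each $y$-node is accompanied, when it is revealed, by a sample of its gift. Querying the node gives an independent sample of its remainder.

To analyze this, process the $Y$-nodes one at a time as they are revealed. Call a node *early* if some type abundant for it has appeared in fewer than $Q$ gifts of previous early nodes. Otherwise call it *late*. The gift of an early node is drawn at once.

Among the nodes that are early on account of a given $x$, at most $Q$ have a gift containing $x$. The expected sum of their probabilities $p_{yx}$ is therefore at most $Q$. By (2),
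$$\mathbb E\sum_{y\text{ early}}e_y\le\frac{d(d+1)Q}{M}\le\delta.\tag{3}$$

*Forward.* Hide the gifts from the old policy. When it queries an early node, report that node's gift with a null remainder. When it queries a late node, obtain the real remainder and add a fictitious gift drawn from the conditional law. This is allowed because every type in that gift already has $Q$ real copies. In the ideal run, draw the full outcome of each early node when the node is revealed, and keep it hidden until queried. The two runs agree unless an early node has a non-null remainder, which by (3) has probability at most $\delta$.

*Backward.* Query each early node as soon as it is revealed, and show its gift to the new policy. If that policy later queries the node, answer null. For a late node, show a fictitious independent gift. If the policy queries it, query it for real and report the remainder. The runs agree unless an early node has a non-null remainder in the real or the ideal run. By (3), this has probability at most $2\delta$.

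**Step 3: Pooling.** Call $s_y$ the *mass* of $y$. After Step 2, type $y$ has each non-null outcome $o$ with probability $s_yw_y(o)$, where $\|w_y\|_1\le W$. These vectors have constant dimension. Partition $Y$ into at most a constant number $D$ of classes, each of $\ell_1$-diameter at most $\delta/N$, and let $w_c$ be the vector of one member of class $c$. Let $\alpha\in(0,1/W]$ be a small constant, chosen below.

First consider types of mass greater than $\alpha^2$. Partition them into a constant number of groups whose outcome laws differ by at most $\delta\alpha^2/N$ in total variation, and replace each group by one member. By (1), such types receive at most $N/\alpha^2$ queries in expectation. This change therefore has error at most $\delta$.

Call the other types *small*. Replace a small node $y$ of class $c$ by a *token* of class $c$ with probability $s_y/\alpha$, and otherwise delete it. A token has each non-null outcome $o$ with probability $\alpha w_c(o)$, so its signal probability is $\alpha$.

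*Forward.* Given a new family, sample the old family and the deletions from their conditional law. Show the old policy only the old family. Answer a query to a deleted node with null, and a query to a surviving node by querying its token. Outcome $o$ then has probability $s_yw_c(o)$ in place of $s_yw_y(o)$. By (1), the total error is at most $\delta$.

*Backward.* Decide privately which small nodes become tokens, but place all real small nodes of class $c$ in a pool. At a loss of $\delta$, stop the new policy after $Q'=\lceil N/(\alpha\delta)\rceil$ token queries. Put $J=\lceil\alpha^{-2/3}\rceil$.

Answer the first $J$ token queries of each class with null. This changes the run with probability at most $DJ\alpha W$. For each later token query, remove from its class's pool a bundle of total mass in $(\alpha-\alpha^2,\alpha]$. Query the bundle's nodes in turn and report the first non-null outcome, or null if there is none. Discard the rest of the bundle.

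We check that bundles are available. In one class, let $k$ be the number of tokens created so far and $\alpha m$ the total mass received so far. Then $k-m$ is a martingale. Stopped when $m$ first reaches $Q'$, it has variance at most $Q'+1$. By the maximal inequality, it exceeds $J$ by that time with probability at most $(Q'+1)/J^2$.

Outside this event, consider the $\ell$th token query of the class, where $J<\ell\le Q'$. Since $k\ge\ell$, we have $m\ge\ell-J$. Earlier bundles removed mass at most $(\ell-J-1)\alpha$, so mass at least $\alpha$ remains. Each node has mass at most $\alpha^2$, so a bundle exists.

A bundle $y_1,y_2,\dots$ reports $o$ with probability
$$\sum_i s_{y_i}w_{y_i}(o)\prod_{j<i}\big(1-s_{y_j}\|w_{y_j}\|_1\big).$$
This vector is within $(\alpha W)^2+\alpha\delta/N+\alpha^2W$ of $\alpha w_c$ in $\ell_1$. The ideal run makes at most $N/\alpha$ token queries in expectation. The total backward loss is thus at most
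$$2\delta+DJ\alpha W+\frac{D(Q'+1)}{J^2}+N\alpha(W^2+W).$$
The last three terms tend to $0$ with $\alpha$. Choose $\alpha$ so that their sum is at most $\delta$.

The new core consists of $X$, the group representatives and the tokens, with $\rho'=\min(\rho,\alpha^2)$. Each family of generation-$g$ nodes (or the initial frontier, if $g=1$) has become a vector of $d'$ polynomially bounded counts. Its law can be computed by convolution in polynomial time. ∎

## 8 General Model

### 8.1 Reducing to one time scale

A policy is evaluated *with grace $g$* if a query to $v$ on step $t$ earns $r_v(\max\{1,t-g\})$. The next lemma lets us trade grace for a small loss in value.

**Lemma 8.2.** *Let $a\in(0,1]$. Any policy $\pi$ can be simulated so that the following holds for all $m,z$, conditional on the simulated run. Each node among the first $m$ queries of $\pi$ is really queried by step $G+z$ with probability at least $a^G\Pr[\mathrm{Bin}(m,a)\le z]$.*

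**Proof.** For each query of $\pi$, toss a coin with heads probability $a$. Make the query for real if the node and all its ancestors have heads. Otherwise sample its family privately. The family has the same law in both cases, so the simulated run is independent of the coins. A given node is real with probability at least $a^G$. If it is real, its step is at most $G$ plus the number of heads among the earlier nodes that are not its ancestors. ∎

**Proposition 8.3.** *Fix $G\ge1$, $K\ge2$ and $\varepsilon\le1/32$, and assume Theorem 8.1 for $G-1$ generations. There is a constant $h_0$ with the following property. Suppose the curves are constant on each of $K$ consecutive stages of length $h\ge h_0$, and zero afterwards. Then one can compute in polynomial time a number $x\ge(1-32\varepsilon)\mathrm{OPT}$ and a policy whose value with grace $3h$ is at least $x$.*

We prove the proposition in Sections 8.2 and 8.3.

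**Proof of Theorem 8.1.** We use induction on $G$, the case $G=0$ being empty. Let $q=1/\varepsilon\ge32$ be an integer. It suffices to lose an $O(G\varepsilon)$ fraction of $\mathrm{OPT}$.

Set the curves to zero after the last relevant step, and put $w_i(d)=r_i(d)-r_i(d+1)$. We view $w_i(d)$ as a benefit with deadline $d$. For a set $D$ of deadlines, let $r^D_i(t)=\sum_{d\in D,\,d\ge t}w_i(d)$.

Choose a residue modulo $q$, and discard the deadlines in $[q^j,q^{j+1})$ for every $j$ with that residue. For some residue, the optimal policy loses at most $\varepsilon\,\mathrm{OPT}$. The remaining deadlines form blocks. A block starting at $m$ ends before $q^{q-1}m$, and the previous block ends by $\varepsilon m$.

Merge the blocks starting below a large constant $m_*$ into $D_0$, and call the others $D_1,D_2,\dots$. For the good residue,
$$\sum_\ell\mathrm{OPT}(r^{D_\ell})\ge(1-\varepsilon)\mathrm{OPT}.\tag{4}$$
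Block $D_0$ has a constant horizon, so exhaustive backward induction solves it exactly in polynomial time.

For a later block $D_\ell$ starting at $m$, take $h=\lfloor\varepsilon m/4\rfloor$ and $K=8q^q$. Round its deadlines up to multiples of $h$. If $m_*$ is large enough, Proposition 8.3 applies. Since $4h\le\varepsilon m$, it gives a policy that earns a known amount $x\ge(1-32\varepsilon)\mathrm{OPT}(r^{D_\ell})$ when each original deadline $d$ is extended to $(1+\varepsilon)d$.

Apply Lemma 8.2 with $a=1-5\varepsilon$, and take $m_*\ge G/\varepsilon^3$. The variable $\mathrm{Bin}(\lfloor(1+\varepsilon)d\rfloor,a)$ has mean at most $(1-4\varepsilon)d$ and variance at most $d$. By Chebyshev's inequality, it exceeds $(1-3\varepsilon)d$ with probability at most $\varepsilon$. Also $G\le\varepsilon d$. So the simulated policy earns at least
$$x_\ell=(1-5\varepsilon)^G(1-\varepsilon)x$$
even with deadlines $(1-2\varepsilon)d$. Stop it after $\max D_\ell$ real queries.

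Run the block policies one after another on the same forest. The policies preceding a block that starts at $m$ take at most $\varepsilon m(1+\varepsilon+\varepsilon^2+\cdots)\le2\varepsilon m$ steps, which the shortened deadlines absorb. Since $r\ge\sum_\ell r^{D_\ell}$, the combined value is at least $\mathrm{OPT}(r^{D_0})+\sum_{\ell\ge1}x_\ell$. Choose the residue that maximizes this computed number. By (4), it is at least $(1-O(G\varepsilon))\mathrm{OPT}$. ∎

### 8.2 Isolating rare families

We now work in the setting of Proposition 8.3, with $h\ge2G$. Put $H=Kh$. Let $\phi(t)=\lceil t/h\rceil$ be the stage of step $t$, and write $r_v[\phi]$ for the expected benefit of $v$ in stage $\phi$.

Let $V(C,\phi)$ be the optimum from frontier $C$ when tracing starts at the first step of stage $\phi$. Put $\kappa=2(12GK)^G$. Every policy that starts from $C$ and makes at most $3GH$ queries satisfies
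$$\mathbb E\sum_t r_{v_t}[\phi]\le\kappa V(C,\phi).\tag{5}$$
To see this, apply Lemma 8.2 with $m=3GH$, $a=1/(12GK)$ and $z=h/2$. By Markov's inequality, each query is really made within $h$ steps with probability at least $1/\kappa$.

A family roots a forest with at most $G-1$ generations. By induction, for each listed family $C$ and each stage $\phi$ we compute a policy $\pi_{C,\phi}$ with at most $H$ queries. We also get a lower bound $x(C,\phi)\ge(1-\varepsilon)V(C,\phi)$ on its value. A policy for a later stage can be used at an earlier one, so we may take $x(C,\phi)$ non-increasing in $\phi$.

Suppose for now that we know a positive number $\nu\ge\mathrm{OPT}$. Define
$$c=10\cdot4^G\kappa,\qquad \Lambda_0=\nu,\qquad\Lambda_{j+1}=\frac{\kappa\,(Kc\Lambda_j)^2}{\varepsilon^2\nu}.$$
For an integer $0\le j<GK/\varepsilon$, write $\Lambda=\Lambda_j$ and $\Lambda'=\Lambda_{j+1}$. The ratio $\Lambda/\nu$ is bounded by a constant.

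A family $C$ is *poor in stage $\phi$* if $x(C,\phi)\le\Lambda$, and *rich in stage $\phi$* if $x(C,\phi)>\Lambda'$. The *families above* a node are those containing it or one of its ancestors, not counting $S$. A node is *open in stage $\phi$* if all families above it are poor in that stage. Define
$$u_\phi(v)=\mathbf 1\{v\text{ open in }\phi\}\cdot\Big(r_v[\phi]+\mathbb E\big[x(C_v,\phi)\,\mathbf 1\{C_v\text{ rich in }\phi\}\big]\Big),$$
and put $u_\phi=0$ for $\phi>K$. Thus a node is credited in advance for the rich families it might reveal. We append to each type the first stage in which it is open, if any, and delete unreachable types. Then $u_\phi$ is a function of type.

The next two lemmas show that these credits capture almost all of the optimum and have a bounded second moment.

**Lemma 8.4.** *Let $\pi^*$ be an optimal policy with at most $H$ queries. For some $j$, every fixed non-decreasing sequence of stages $\psi(t)\le\phi(t)$ satisfies*
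$$\mathbb E_{\pi^*}\sum_tu_{\psi(t)}(v_t)\ge(1-2\varepsilon)\mathrm{OPT}.$$

**Proof.** Call a node *bad for $j$* if $x(C,\phi)\in(\Lambda_j,\Lambda_{j+1}]$ for some stage $\phi$ and some family $C$ above it. A node is bad for at most $GK$ values of $j$. Choose $j$ so that bad nodes contribute at most $\varepsilon\,\mathrm{OPT}$ to the value of $\pi^*$.

Call a family revealed on step $t$ *rich on arrival* if it is rich in stage $\psi(t)$. Consider a node $v_t$ that is not bad. If no family above it was rich on arrival, then all were poor on arrival and remain poor. So $v_t$ is open in stage $\psi(t)$, and its benefit is at most $r_{v_t}[\psi(t)]$.

Otherwise, take the highest family $C$ above it that was rich on arrival, say on step $t'$. By the same reasoning, its parent $v_{t'}$ was open in stage $\psi(t')$. Charge the benefit of $v_t$ to that query.

Given the history through any step $t'$ that reveals a family $C$, the expected benefit later collected from $C$ and its descendants is at most
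$$V(C,\phi(t'))\le V(C,\psi(t'))\le \frac{x(C,\psi(t'))}{1-\varepsilon}.$$
The first bound holds because the rest of the forest can be simulated privately. Adding the direct benefits and the charges gives $(1-\varepsilon)^2\mathrm{OPT}\le\mathbb E\sum_tu_{\psi(t)}(v_t)$. ∎

**Lemma 8.5.** *For every $j$ and $\phi$, we have $u_\phi\le c\Lambda$. Moreover, every policy with at most $2H$ queries satisfies $\big\|\sum_tu_\phi(v_t)\big\|_2\le c\Lambda$.*

**Proof.** All terms refer to the fixed stage $\phi$. Put $\Theta=2\kappa\Lambda$ and $\lambda=4\Theta/H$, and note that $\Lambda'\ge4\Theta$. Working upward from the last generation, define
$$\omega(v)=\max\big\{0,\ u_\phi(v)-\lambda+\tfrac12\mathbb E\,\omega(C_v)\big\},\qquad\omega(C)=\sum_{v\in C}\omega(v).$$
A node that is not open has no open descendants, so it has $\omega=0$. We first show that
$$\omega(C)\le2\Theta\quad\text{for $C=S$ and for every family $C$.}\tag{6}$$

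We use auxiliary policies that *switch* upon revealing a rich family $C'$: they run $\pi_{C',\phi}$ and then stop. Let $\tau$ count the queries made before switching or stopping. The *gain* is the sum of $r_v[\phi]$ over these queries, plus $x(C',\phi)$ if there is a switch. The *surplus* is $\mathbb E[\text{gain}-\lambda\tau]$.

We claim that every open node $v$ in generation $g$ has such a policy on its subtree with surplus at least $\omega(v)$ and $\tau\le(G-g)(H+1)+1$.

Suppose the claim holds for the members of $C$, where $C$ is $S$ or a family of open nodes in generation $g$. Run their policies in turn, starting no new one once $\tau\ge H$ or a switch has occurred. Then $\tau\le(G-g+1)(H+1)\le2GH$, and the surplus is at least
$$\sum_{v\in C}\Pr[v\text{'s policy is started}]\,\omega(v)\ge0.$$
Including a switch, there are at most $3GH$ queries. Since $V(C,\phi)\le2\Lambda$, inequality (5) bounds the expected gain by $\Theta$. Hence
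$$\Pr[\tau\ge H]\le\frac{\Theta}{\lambda H}=\frac14,\qquad\Pr[\text{switch}]\le\frac\Theta{\Lambda'}\le\frac14.$$
Each member's policy is therefore started with probability at least $1/2$. The surplus lies between $\omega(C)/2$ and $\Theta$, which gives (6) for $C$.

Now take an open node $v$. If $\omega(v)=0$, do nothing. Otherwise query $v$. Switch if $C_v$ is rich, run the policy just constructed if $C_v$ is poor, and stop in the remaining case. The surplus is at least $u_\phi(v)-\lambda+\frac12\mathbb E\,\omega(C_v)=\omega(v)$, and the bound on $\tau$ holds. Starting from the empty families of generation $G$, this proves the claim and (6) by induction.

By definition,
$$u_\phi(v)\le\omega(v)+\lambda,\qquad \mathbb E\,\omega(C_v)\le2(\omega(v)+\lambda).$$
In particular $u_\phi\le6\Theta\le c\Lambda$.

Fix a policy with at most $2H$ queries. Let $Z_g$ be the sum of $\omega$ over all revealed nodes of generation $g$, so $Z_1\le2\Theta$. By (6), $Z_{g+1}$ is a sum of increments in $[0,2\Theta]$, one for each query to generation $g$. The sum $A_g$ of their conditional means is at most $2Z_g+16\Theta$. Orthogonality of martingale differences gives $\mathbb E(Z_{g+1}-A_g)^2\le2\Theta\,\mathbb EA_g$. Therefore
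$$\|Z_{g+1}\|_2\le2\|A_g\|_2+\Theta\le4\|Z_g\|_2+33\Theta,$$
and $\|Z_g\|_2\le(13\cdot4^{g-1}-11)\Theta$. Finally, $\sum_tu_\phi(v_t)\le8\Theta+\sum_gZ_g$, which has norm at most $5\cdot4^G\Theta=c\Lambda$. ∎

### 8.3 Reducing to the signal model

**Proof of Proposition 8.3.** Given $\nu\ge\mathrm{OPT}$ and $j$, put
$$B=\frac{(Kc\Lambda)^2}{\varepsilon\nu},\qquad\delta=\frac{\varepsilon\nu}B,\qquad k=\Big\lceil\frac{2K}\delta\Big\rceil,\qquad N=\Big\lceil\frac{Kk+1}\delta\Big\rceil.$$
The numbers $\delta\le\varepsilon$, $k$ and $N$ depend only on $G,K,\varepsilon,j$. Take $h_0$ at least $2G$ and at least every such $k$. By Lemma 8.5, for any policy with at most $2H$ queries,
$$R=\sum_{\phi\le K}\sum_tu_\phi(v_t)\quad\text{satisfies}\quad\|R\|_2\le Kc\Lambda.\tag{7}$$

**The signal instance.** Keep the types and families. A query to $v$ emits a *tick* with probability $k/h$. For each $\phi\le K$, it also emits *prize $\phi$* with probability $u_\phi(v)/B\le1$. These events are independent of each other and of the family. The signal is the set of things emitted, if this set is non-empty.

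The *clock* on step $t$ reads
$$\psi(t)=\max\big\{1,\ \lfloor(\text{number of ticks before step }t)/k\rfloor\big\}.$$
The payoff is $1$ if some step $t$ emits prize $\psi(t)$ within the first $N$ signals, and $0$ otherwise. This depends only on the string of signals.

Toss the tick coins for steps $1,\dots,2H$ in advance. By Kolmogorov's inequality, the tick count ever deviates from its mean by $k$ or more with probability at most $2Kk/k^2\le\delta$. Outside that event,
$$\phi(t)-2\le\psi(t)\le\phi(t)\qquad\text{for all }t\le2H+1.\tag{8}$$

**The signal instance has high value.** Take $j$ from Lemma 8.4 and run $\pi^*$, ignoring signals. Let $U=\sum_tu_{\psi(t)}(v_t)\le R$. The ticks are independent of the run, so conditioning on them gives
$$\mathbb EU\ge(1-\delta)(1-2\varepsilon)\mathrm{OPT}\ge\mathrm{OPT}-3\varepsilon\nu.$$
Given the run and the ticks, some step $t$ emits prize $\psi(t)$ with probability at least $U/B-U^2/(2B^2)$. By (7), $\mathbb EU^2\le\varepsilon\nu B$. The expected number of signals is at most $Kk+\mathbb ER/B\le Kk+1$, so it exceeds $N$ with probability at most $\delta$.

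The signal optimum is therefore at least $(\mathrm{OPT}-5\varepsilon\nu)/B$. Theorem 7.1 gives a policy that wins with probability at least a known number $\gamma$, where
$$B\gamma\ge\mathrm{OPT}-6\varepsilon\nu.\tag{9}$$

**Converting back.** This part holds for every $j$. Run the computed signal policy on the tracing instance, drawing signals privately. Stop when it ends, after $2H$ queries, or just before a step at which (8) fails. Let $\tau$ be the number of queries made. Whether $t\le\tau$ is known before step $t$.

If (8) holds throughout, then $\psi(2H+1)>K$, so any win occurs by step $\tau$. Hence
$$\mathbb E\sum_{t\le\tau}u_{\psi(t)}(v_t)\ge B(\gamma-\delta)=B\gamma-\varepsilon\nu.$$

Our tracing policy follows this run with one change. At the first step $\sigma\le\tau$ that reveals a family $C$ rich in stage $\psi(\sigma)\le K$, it switches to $\pi_{C,\psi(\sigma)}$. Put $\sigma=\infty$ if there is no such step.

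With grace $3h$, (8) shows that each query up to the switch earns at least $r_{v_t}[\psi(t)]$. It also gives $\sigma-3h\le(\psi(\sigma)-1)h$, so the switch earns at least $x(C,\psi(\sigma))$ in conditional expectation. The value with grace is therefore at least
$$\mathbb E\sum_{t\le\min(\tau,\sigma)}u_{\psi(t)}(v_t)\ \ge\ B\gamma-\varepsilon\nu-\mathbb E\big[R\,\mathbf 1\{\sigma\le\tau\}\big],$$
where $R$ refers to the run without switching.

The tracing policy makes at most $3H$ queries, and a switch is worth more than $\Lambda'$. Applying (5) with $C=S$ and $\phi=1$ gives $\Pr[\sigma\le\tau]\le\kappa\nu/\Lambda'$. By Cauchy–Schwarz and (7),
$$\mathbb E\big[R\,\mathbf 1\{\sigma\le\tau\}\big]\le Kc\Lambda\sqrt{\kappa\nu/\Lambda'}=\varepsilon\nu.$$
So the value with grace is at least $x=B\gamma-2\varepsilon\nu$. Try every $j$ and keep the largest $x$. By (9), $x\ge\mathrm{OPT}-8\varepsilon\nu$.

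**Finding $\nu$.** We have $\mathrm{OPT}>0$ exactly when some reachable type has positive benefit on the step equal to its generation. This is easily checked, and in that case $\mathrm{OPT}$ is at least inverse exponential in a polynomial of the input length.

Start with $\nu=H\max_ir_i(1)$. If the construction returns $x<\nu/4$, then $\mathrm{OPT}\le x+8\varepsilon\nu\le\nu/2$, so we halve $\nu$ and repeat. After polynomially many rounds we obtain $x\ge\nu/4$. Then $x\ge\mathrm{OPT}-32\varepsilon x$, and hence $x\ge(1-32\varepsilon)\mathrm{OPT}$. ∎

## 9 Discussion

With a bounded number of generations, near-optimal tracing is possible in polynomial time for all non-increasing benefit curves, even where no priority ordering is optimal. The scheme is not practical as it stands, since the bound on the core size grows at least exponentially with each generation compressed.

We have not obtained an approximation scheme when the number of generations is part of the input. In that regime we have only Theorems 5.1 and 6.1, and we do not know a constant-factor approximation even for a single hard deadline. It would also be interesting to extend the method to simultaneous queries by a team of tracers, or to an infection that keeps spreading.
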